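# Estimating Attractor Forces in Coevolving Dot Product Graphs, from Bounded Degree to Dense

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the forces that drive flocking and polarization in the attractor-based coevolving dot product random graph model of Yang and Sussman. The data are the group labels and two consecutive graphs on $n$ nodes. The average degree has known order $d$, anywhere between an arbitrarily small constant and $n$. We construct an estimator from tree counts, with no embedding and no alignment. We assume throughout that the latent dimension is known, that the parameters range over a compact set, and that the initial law has full support, has no atom at the origin, and satisfies a spanning condition that excludes hidden symmetries.

Suppose that each group starts from an unknown Dirichlet law without too much mass near the origin. If the coefficient of a node's own position is nonzero, the estimator attains the rate of an oracle who observes all latent positions, for every linear contrast and at every degree. This includes bounded degree, where no latent position can be estimated consistently. If the groups may start out identically distributed, the minimax rate is $\sqrt{d/n}$, so bounded-degree graphs give the best rate and dense graphs admit no uniformly consistent estimator. For nonparametric initial laws and $d=o(n)$, we prove consistency and recover the sign of either attractor force whenever its size is of larger order than $\sqrt{d/n}$.

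## 1 Introduction

Groups in a social network can drift apart because their members pull together or because the groups push each other away. Coevolving latent space models were introduced to separate these two explanations [17]. In these models a node moves in response to the average position of its neighbors in its own group and in the other groups, and the new positions generate the next graph. The coefficients of these two attractors are the quantities of scientific interest.

Yang and Sussman [16] placed this mechanism in the random dot product graph and obtained the attractor-based coevolving dot product random graph model (ABCDPRGM). They embed two consecutive graphs and fit a Dirichlet regression to the embeddings. They bound the effect of embedding by $O_P(\log^2 n/\sqrt n)$. Their theory needs dense graphs, a nonsingular limiting design, a lower bound on the concentration parameters, and an oracle that aligns the embeddings. Observed networks are usually sparse: the main example in [16] has 3666 nodes and median degrees 40 and 25. Moreover, the limiting design is singular when the groups are still identically distributed, which is when one would most like to detect a polarizing force.

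Sparsity is a serious obstacle to any method based on embedding. At bounded degree, a node is isolated in both graphs with probability bounded away from zero, so its position cannot be estimated. In addition, the edges that measure a node's position also select its attractors. The measurement error is therefore correlated with the regressors.

We show that the forces can be estimated without estimating positions. We assume observed labels, a known dimension $p$, a known order of degree $d$, and a compact parameter set whose initial laws satisfy the support and spanning conditions of Definition 1.

1. **The oracle rate at every degree.** Let the groups start from unknown Dirichlet laws satisfying the tail condition of Definition 2, and let the own-position coefficient be nonzero. Then every linear contrast of the coefficients is estimated, up to a constant factor, as accurately as if both sets of latent positions were observed (Theorems 1 and 2). This covers dense graphs, bounded-degree graphs, and graphs too sparse to have a giant component.
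2. **The minimax rate.** Over such Dirichlet classes, if identically distributed groups are allowed, the minimax rate is $\sqrt{d/n}$ (Corollary 1). An attractor averages about $d$ neighbors. When the groups are alike, the two attractors differ only by fluctuations of order $d^{-1/2}$, so more edges give less information.
3. **Nonparametric initial laws.** For $d=o(n)$ the estimator remains consistent, and the sign of either attractor force can be determined once its size is of larger order than $\sqrt{d/n}$ (Theorem 3). Both thresholds are sharp if the class contains a law with identically distributed groups and the same tail condition.

To our knowledge, these are the first guarantees for a coevolving latent space model with attractors at bounded degree. Mean-field limits for dense models of this kind are established in [7, 8], and Dalla Riva [6] lists a minimax theory for parametric dot product dynamics as open. The inference methods of [2, 13] first estimate the latent positions. Li and Lunde [12] control the resulting bias in regression when the degree is of larger order than the square root of the sample size.

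Several of our ideas have precedents. Lee [11] and Hayes and Levin [9] found that neighborhood averages become collinear as degrees grow, and obtained the scale $\sqrt{d/n}$ in linear models with observed outcomes and covariates. Our lower bound uses the same mechanism. The main work here is to attain that bound when the outcome and all the covariates are latent. Tree moments, and a linear independence condition close to ours, are due to Bickel, Chen and Levina [3]. Assigning tree vertices to separate blocks is color coding [1]. Detecting a departure from low rank through determinants goes back to Spearman [14].

Section 2 defines the model and the parameter classes. Section 3 constructs the estimators, Section 4 states the results, and Section 5 discusses their limits. The proofs are in Appendices A and B.

## 2 The Dynamic Model and Related Definitions

| Notation | Definition |
|---|---|
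| $\lvert z\rvert$, $\lVert z\rVert$ | The $\ell^1$ norm and the Euclidean norm |
| $\Delta$ | $\{z\in[0,\infty)^p:\lvert z\rvert\le1\}$ |
| $z^*$ | $(z,1-\lvert z\rvert)\in\mathbb R^{p+1}$ |
| $\mathcal X$ | The type space $[K]\times\Delta$, with elements $\xi=(g,z)$ and $\eta=(k,y)$ |
| $\rho$, $\langle z,y\rangle$ | $d/n$ and $\kappa\,z\cdot y$ |
| $C$, $c_0$ | Positive constants, independent of $n$, $d$ and the parameter in a given class |

Fix $p\ge1$, $K\ge2$, $d_0>0$ and $\kappa_0\in(0,1]$. The order of the degree $d\in[d_0,n]$ is known. The factor $\kappa\in[\kappa_0,1]$ is unknown.

The types $\xi_i=(g_i,Z_i)$, $i\le n$, are independent with law $F$ on $\mathcal X$. Given the types, the edges $Y_{ij}$, $i<j$, are independent Bernoulli variables with means $P_{ij}=\rho\langle Z_i,Z_j\rangle$. The attractor $A_i^w$ is the average position of the neighbors of $i$ with label $g_i$. The attractor $A_i^b$ is the average over its other neighbors. An empty average is $0$. Put

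$$\alpha(z,A^w,A^b)=\exp\{\beta_1z^*+\beta_2A^{w*}+\beta_3A^{b*}+\beta_4\mathbf 1\},$$

with the exponential taken entrywise. Given the types and $Y$, the new positions are independent, with $(Z_i')^*\sim\operatorname{Dir}(\alpha(Z_i,A_i^w,A_i^b))$. The second graph $Y'$ has conditionally independent edges with means $\rho\langle Z_i',Z_j'\rangle$.

We observe the labels, $Y$ and $Y'$. The parameter is $\theta=(\beta,F,\kappa)$. The setting of [16] is $d=n$ and $\kappa=1$. Permuting the $p$ coordinates of the initial positions changes neither $\beta$ nor the law of the data. We call two parameters *equivalent* if they differ by such a permutation.

A *tree* will mean a finite rooted tree with vertex labels in $[K]$. If $\tau$ has root label $g(\tau)$ and child subtrees $\tau^1,\dots,\tau^q$, define recursively

$$t_\tau(g,z)=1\{g=g(\tau)\}\prod_{c=1}^q\langle z,m_{\tau^c}\rangle,\qquad m_\tau=\int z\,t_\tau\,dF .$$

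**Definition 1.** The law $F$ is *admissible* if

- **(F1)** its support is $\mathcal X$ and $F\{z=0\}=0$;
- **(F2)** the vectors $m_\tau$ span $\mathbb R^p$.

Condition (F2) does not depend on $\kappa$. It implies that the $t_\tau$ span all *polynomials on $\mathcal X$*, meaning all functions that are polynomial in $z$ for each label.

**Definition 2.** A *compact class* is a set $\Theta=B\times\mathcal F\times[\kappa_0,1]$, where $B\subset\mathbb R^4$ is compact and $\mathcal F$ is a weakly compact set of admissible laws.

It is a *Dirichlet class* if the laws in $\mathcal F$ have the following form. Label $k$ has probability $\pi_k>0$, and given that label, $Z^*\sim\operatorname{Dir}(\lambda_k)$. The parameter $\gamma=(\pi,\lambda_1,\dots,\lambda_K)$ ranges over a compact set on which $\lambda_{k1}+\dots+\lambda_{kp}>1$ for all $k$.

The last inequality is the tail condition $\int|z|^{-1}dF<\infty$. Compact classes can be infinite dimensional. For example, take all the Dirichlet mixtures of [16] with mixing laws supported in a fixed compact set, and require $\min_k\pi_k$ and $|\det(m_{\tau_1},\dots,m_{\tau_p})|$, for some fixed trees, to be at least a fixed positive number.

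Let $\mu_g$ and $M_g$ be the integrals of $z$ and $zz^T$ against $F$ over $\{g\}\times\Delta$. Let $\mu_{-g}$ and $M_{-g}$ be the corresponding sums over the other labels. For $z\ne0$, the *mean-field attractors* are

$$\bar A^w(\xi)=\frac{M_gz}{z\cdot\mu_g},\qquad \bar A^b(\xi)=\frac{M_{-g}z}{z\cdot\mu_{-g}} .$$

They are constant along rays from the origin. With $X_F(\xi)=[\,z^*\ \ \bar A^{w*}\ \ \bar A^{b*}\ \ \mathbf 1\,]\in\mathbb R^{(p+1)\times4}$, define

$$\mathcal I(F)=\int X_F^TX_F\,dF,\qquad J_d(F)=\mathcal I(F)+d^{-1}I_4 .$$

We say that $F$ has *identical groups* if label and position are independent. In that case $\bar A^w=\bar A^b$, and $\mathcal I(F)$ annihilates $(0,1,-1,0)^T$.

**Example.** Condition (F2) holds whenever the group means span $\mathbb R^p$. This covers $p=1$ and the Monte Carlo design of [16], whose Dirichlet parameters are $(1,1,10)$, $(1,10,1)$ and $(10,1,1)$.

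It also holds for identical groups with law $\operatorname{Dir}(\lambda)$ if the entries of $\ell=(\lambda_1,\dots,\lambda_p)^T$ are distinct. Indeed, paths give multiples of the vectors $(\operatorname{diag}\ell+\ell\ell^T)^j\ell$. These have the same span as the Vandermonde vectors $(\operatorname{diag}\ell)^j\ell$. The condition fails if $F$ is invariant under a nontrivial permutation of coordinates, for example when every group has law $\operatorname{Dir}(1,1,1)$.

## 3 Methodology

### 3.1 Overview

We match two families of statistics to their population values. The first family relates a node's degree in $Y'$ to the trees rooted at that node in $Y$. These statistics have error of order $n^{-1/2}$.

For large $d$, the first family sees little more than the mean-field attractors, which may be collinear. The second family isolates the effect of a single neighbor. We form a $(p+1)\times(p+1)$ matrix of edge statistics. The edge probabilities contribute a matrix of rank at most $p$, and the influence of an edge on its endpoint contributes a term of order $1/d$. Taking $d$ times the determinant removes the first contribution and keeps the second, with error of order $\sqrt{d/n}$.

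### 3.2 Tree Counts

Each statistic uses a fixed number of disjoint, deterministic blocks of nodes, with a common size $N$ that is as large as possible. If $n$ is too small to form the blocks, the statistic is set to zero.

Give each vertex of a tree $\tau$ its own block. Write $V_\circ$ for the root block and $V_c$ for the block of the $c$th child. For an integer $r\ge0$, take $r$ further blocks $V_1',\dots,V_r'$. For $i\in V_\circ$, define recursively

$$x_\tau(i)=1\{g_i=g(\tau)\}\prod_{c=1}^q\frac1{N\rho}\sum_{j\in V_c}Y_{ij}\,x_{\tau^c}(j),\qquad s_r(i)=\prod_{l=1}^r\frac1{N\rho}\sum_{j\in V_l'}Y_{ij}' .$$

The *node statistic* indexed by $(\tau,r)$ is

$$\widehat\Psi=\frac1N\sum_{i\in V_\circ}x_\tau(i)s_r(i).$$

Next take $r\ge0$ and trees $\tau_0,\dots,\tau_p,\upsilon_0,\dots,\upsilon_p$. The $\tau_a$ share a root block $V_\circ$, the $\upsilon_b$ share a different root block $V_*$, and all other blocks are separate. Put $\psi_0=x_{\tau_0}s_r$, and $\psi_a=x_{\tau_a}$ for $a\ge1$. The *determinant statistic* is

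$$\widehat\Omega=d\det S,\qquad S_{ab}=\frac1{N^2\rho}\sum_{i\in V_\circ}\sum_{j\in V_*}\psi_a(i)\,Y_{ij}\,x_{\upsilon_b}(j),\quad 0\le a,b\le p .$$

Each statistic can be computed in time linear in the number of nodes and edges.

### 3.3 Population Values

A *configuration* $\chi$ is a finite multiset of types. Given a root $\xi=(g,z)$, let $A^w(\chi)$ and $A^b(\chi)$ be the attractors that the root would have with neighbors $\chi$. For a smooth function $H$ on $\Delta^3$, write

$$H(\chi)=H(z,A^w(\chi),A^b(\chi)),\qquad \mathcal D_\eta H(\chi)=H(\chi+\eta)-H(\chi).$$

Let $\Pi_\xi$ be a Poisson process on $\mathcal X$ with intensity $d\langle z,y\rangle F(d\eta)$, and put

$$U_d^m[H](\xi,\chi;\eta_1,\dots,\eta_m)=\Big(\prod_{l=1}^m d\langle z,y_l\rangle\Big)\operatorname E\big[\mathcal D_{\eta_1}\cdots\mathcal D_{\eta_m}H(\Pi_\xi+\chi)\big].$$

By Lemma 1, these kernels have limits as $d\to\infty$ when $z\ne0$. With the gradients in $A^w$ and $A^b$ evaluated at $(z,\bar A^w,\bar A^b)$, the first two limits are

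$$U_\infty^0[H]=H(z,\bar A^w,\bar A^b),\qquad 
U_\infty^1[H]=\begin{cases}\dfrac{z\cdot y}{z\cdot\mu_g}\,\nabla_wH\cdot(y-\bar A^w),&k=g,\\[2mm] \dfrac{z\cdot y}{z\cdot\mu_{-g}}\,\nabla_bH\cdot(y-\bar A^b),&k\ne g.\end{cases}\tag{1}$$

For a tree $\tau$, define a measure on roots $\xi$ and configurations $\chi=\eta_1+\dots+\eta_q$ by

$$d\mathcal M_\tau=1\{g=g(\tau)\}\,F(d\xi)\prod_{c=1}^q\langle z,y_c\rangle\,t_{\tau^c}(\eta_c)F(d\eta_c).$$

Its $\xi$-marginal is $t_\tau F$. For $d\in[d_0,\infty]$, set

$$\Psi_d[H](\tau)=\int U_d^0[H]\,d\mathcal M_\tau,\qquad \Lambda_d[H](\tau,\varphi)=\iint U_d^1[H](\xi,\chi;\eta)\,\varphi(\eta)\,F(d\eta)\,d\mathcal M_\tau .$$

Let $\Omega_d[H]$ be the determinant of the matrix whose entry $(0,b)$ is $\Lambda_d[H](\tau_0,t_{\upsilon_b})$ and whose entry $(a,b)$, for $a\ge1$, is $\langle m_{\tau_a},m_{\upsilon_b}\rangle$. All three functionals are linear in $H$. Finally, define

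$$\nu=\int U_d^0\big[\alpha_{1:p}/|\alpha|\big](\xi,\emptyset)\,F(d\xi),\qquad G_r(z,A^w,A^b)=\operatorname E\langle\nu,Z'\rangle^r,$$

where $(Z')^*\sim\operatorname{Dir}(\alpha(z,A^w,A^b))$. The vector $\nu$ is the population mean of the new positions, and its entries are positive. The population values of $\widehat\Psi$ and $\widehat\Omega$ are $\Psi_d[G_r](\tau)$ and $\Omega_d[G_r]$. They agree at equivalent parameters.

### 3.4 Estimating the Forces

Enumerate all the statistics as $\widehat\Phi_j$, $j\ge1$, and their population values as $\Phi_{d,j}(\theta)$. Put $e_j=1$ for node statistics and $e_j=\sqrt d$ for determinant statistics. Lemma 3 gives constants $C_j\ge1$ such that, on a given compact class,

$$\operatorname E_\theta\min\{1,|\widehat\Phi_j-\Phi_{d,j}(\theta)|\}\le C_je_j/\sqrt n .\tag{2}$$

**Definition 3.** For sequences $u$ and $v$, let

$$\delta(u,v)=\sum_{j\ge1}\frac{\min\{1,|u_j-v_j|\}}{2^jC_je_j}.$$

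The estimator $\widehat\theta=(\widehat\beta,\widehat F,\widehat\kappa)$ is a measurable minimizer of $\delta(\widehat\Phi,\Phi_d(\theta))$ over $\Theta$.

A minimizer exists because the criterion is continuous (Lemma 2).

For the sign of $\beta_3$ we add one step. We can write $G_1=\mathsf G(\beta_1z+\beta_2A^w+\beta_3A^b)$, where

$$\mathsf G(u)=\frac{\kappa\sum_{l\le p}\nu_le^{u_l}}{\sum_{l\le p}e^{u_l}+e^{\beta_1+\beta_2+\beta_3-\mathbf 1\cdot u}} .$$

Define

$$\widetilde H(z,A^w,A^b)=\int_0^1A^b\cdot\nabla\mathsf G(\beta_1z+\beta_2A^w+t\beta_3A^b)\,dt .$$

Call a determinant *between-group* if $r=1$ and all the $\upsilon_b$ have the same root label, different from $g(\tau_0)$. The function $G_1-\beta_3\widetilde H$ does not depend on $A^b$. Hence every between-group determinant satisfies

$$\Omega_d[G_1]=\beta_3\,\Omega_d[\widetilde H].\tag{3}$$

Lemma 11 gives a finite list of between-group determinants for which the vector $\Gamma_d(\theta)=(\Omega_d[\widetilde H])$ is bounded away from zero. With $\widehat{\boldsymbol\Omega}$ the corresponding vector of statistics, put

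$$\check\beta_3=\widehat{\boldsymbol\Omega}\cdot\Gamma_d(\widehat\theta)\big/\|\Gamma_d(\widehat\theta)\|^2 .$$

Define $\check\beta_2$ by exchanging the roles of the two attractors.

## 4 Main Results

### 4.1 Estimate attains the oracle rate with Dirichlet initial laws

**Theorem 1.** Let $\Theta$ be a Dirichlet class. There is a constant $C$ such that the following hold for all $n$, all $d\in[d_0,n]$ and all $\theta\in\Theta$.

1. $\operatorname E_\theta\|\widehat\beta-\beta\|\le C\sqrt{d/n}$.
2. If $\beta_1\ne0$ throughout $B$, then
$$\operatorname E_\theta\sqrt{(\widehat\beta-\beta)^TJ_d(F)(\widehat\beta-\beta)}\le \frac{C}{\sqrt n} .$$

No lower bound of $2$ is imposed on the concentration parameters $\alpha$, and $\mathcal I(F)$ may be singular.

**Remark.** If $\mathcal I(F)$ is nonsingular, part 2 gives the rate $n^{-1/2}$ at every degree. This happens when $p\ge2$ and some $\mu_g$ is not parallel to $\mu_{-g}$. To see this, suppose $X_Fb=0$. Scaling $z$ gives $b_1=0$. The rational functions $\bar A^w$ and $\bar A^b$ have poles on different hyperplanes, so $b_2=b_3=0$, and then $b_4=0$. The Monte Carlo design of [16], with $\beta=(1,1,-4,5)$, is of this kind.

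### 4.2 The rate cannot be improved with oracle latent positions

An *oracle estimator* may use $F$, $\kappa$, the labels, both graphs, and all the positions $Z_i$ and $Z_i'$.

**Theorem 2.** Let $F$ satisfy (F1) and $\int|z|^{-1}dF<\infty$, and let $B$ have nonempty interior. There is $c_0>0$ such that, for all $n$, all $d\in[d_0,n]$, all $u\in\mathbb R^4$ and every oracle estimator $T$,

$$\sup_{\beta\in B}\operatorname E_{(\beta,F,\kappa)}|T-u\cdot\beta|\ \ge\ c_0\sqrt{u^TJ_d(F)^{-1}u/n}.$$

The constant can be chosen uniformly over a Dirichlet class.

**Corollary 1.** Let $\Theta$ be a Dirichlet class in which $B$ has nonempty interior, and let $d_0\le d\le n$.

1. Suppose that $\beta_1\ne0$ throughout $B$. For every $F\in\mathcal F$, $\kappa$ and $u$, the risk $\sup_{\beta\in B}\operatorname E|u\cdot(\widehat\beta-\beta)|$ is within a constant factor of the smallest such risk among oracle estimators. Both have order $(u^TJ_d(F)^{-1}u/n)^{1/2}$.
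2. Suppose that $\mathcal F$ contains a law with identical groups. Then the minimax risks over $\Theta$ for $\beta$, for $\beta_2$ and for $\beta_3$ all have order $\sqrt{d/n}$.

### 4.3 Estimate is consistent with a nonparametric initial law

**Theorem 3.** Let $\Theta$ be any compact class, and let $d_0\le d=o(n)$.

1. $\widehat\beta\to\beta$ in probability, uniformly over $\Theta$.
2. For $a\in\{2,3\}$, uniformly over $\Theta$,
$$|\check\beta_a-\beta_a|\le o_P(1)\,|\beta_a|+O_P\big(\sqrt{d/n}\big).$$
In particular, if $\varepsilon_n\gg\sqrt{d/n}$, then $\check\beta_a$ has the sign of $\beta_a$ with probability tending to one, uniformly over $|\beta_a|\ge\varepsilon_n$.
3. Suppose that $\mathcal F$ contains a law with identical groups and $\int|z|^{-1}dF<\infty$, and that $B$ has an interior point with $\beta_a=0$. Then no procedure, even an oracle one, has this sign property when $\varepsilon_n=O(\sqrt{d/n})$.

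Under the hypotheses of part 3, Theorem 2 also shows that $d=o(n)$ is necessary for uniform consistency.

## 5 Discussion

Under the conditions of Corollary 1, losing the latent positions costs only a constant factor, even at bounded degree. The rate is set by the variation in the attractors. In the worst direction it is $\{n(\lambda_{\min}(\mathcal I(F))+1/d)\}^{-1/2}$. The first term comes from variation in the mean-field design, and the second from the randomness of finite neighborhoods.

Several questions remain open. Our constants come partly from compactness and are not explicit. We prove no limit distribution, and we do not analyze the cost of the minimization in Definition 3. Condition (F2) excludes symmetric initial laws, whose antisymmetric directions are not captured by the vectors $m_\tau$. For nonparametric initial laws we determine the thresholds for consistency and for sign recovery, but not the rate for estimating a force of fixed nonzero size.

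## A Proof of Main Results

By (2), the definition of $\widehat\theta$ and the triangle inequality, on any compact class,

$$\operatorname E_\theta\,\delta\big(\Phi_d(\widehat\theta),\Phi_d(\theta)\big)\le2\operatorname E_\theta\,\delta\big(\widehat\Phi,\Phi_d(\theta)\big)\le2/\sqrt n .\tag{4}$$

### A.1 Theorem 1

*Proof.* Identify $\theta$ with $(\beta,\gamma,\kappa)$. Let $\operatorname{dist}(\theta,\tilde\theta)$ be the Euclidean distance from $\theta$ to the nearest parameter equivalent to $\tilde\theta$. Fix $\theta,\tilde\theta\in\Theta$ and write $\delta=\delta(\Phi_d(\theta),\Phi_d(\tilde\theta))$.

Lemmas 2 and 8 verify the hypotheses of Lemma 9 for $d\in[d_0,\infty]$. Each $\Phi_{d,j}$ is bounded and $e_j\le C\sqrt d$. Hence, for some finite $L$,

$$\|\tilde\beta-\beta\|\le\operatorname{dist}(\theta,\tilde\theta)\le C\max_{j\le L}|\Phi_{d,j}(\theta)-\Phi_{d,j}(\tilde\theta)|\le C\sqrt d\,\delta .\tag{5}$$

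Together with (4), this proves part 1.

For part 2, let $j$ index a node statistic. Apply the mean value theorem to $\Phi_{d,j}-\Phi_{\infty,j}$ between $\theta$ and the nearest parameter equivalent to $\tilde\theta$. All such segments lie in a fixed compact subset of the convex set $\mathcal U$ of Lemma 2. That lemma and (5) give

$$|\Phi_{\infty,j}(\theta)-\Phi_{\infty,j}(\tilde\theta)|\le|\Phi_{d,j}(\theta)-\Phi_{d,j}(\tilde\theta)|+Cd^{-1/2}\operatorname{dist}(\theta,\tilde\theta)\le C\delta,$$

with $C$ depending on $j$. Lemma 10 uses only finitely many node statistics, so it yields $(\tilde\beta-\beta)^T\mathcal I(F)(\tilde\beta-\beta)\le C\delta^2$. By (5), also $d^{-1}\|\tilde\beta-\beta\|^2\le C\delta^2$. Add these bounds, take square roots, set $\tilde\theta=\widehat\theta$, and apply (4). ∎

### A.2 Theorem 2 and Corollary 1

*Proof of Theorem 2.* Given $\xi_i$, the number $D_i^w$ of own-group neighbors is binomial, with $n-1$ trials and success probability $\rho\langle Z_i,\mu_{g_i}\rangle\ge c_0\rho|Z_i|$. Given also $D_i^w$, the positions of these neighbors are independent with mean $\bar A^w(\xi_i)$. Therefore

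$$\operatorname E\|A_i^w-\bar A^w(\xi_i)\|^2\le C\operatorname E(1+D_i^w)^{-1}\le\frac Cd\int|z|^{-1}dF .$$

The same bound holds for $A_i^b$.

Let $\beta^\circ$ be an interior point of $B$, and let $\mathbb P_\pm$ be the laws of the complete data under $\beta^\circ\pm b$, where $\|b\|\le1$. Only the conditional law of the $Z_i'$ depends on $\beta$. On compact parameter sets, the Kullback–Leibler divergence between Dirichlet laws is at most a constant times the squared distance between their log-parameters. Hence

$$\operatorname{KL}(\mathbb P_+,\mathbb P_-)\le Cn\operatorname E\|b_1Z_1^*+b_2A_1^{w*}+b_3A_1^{b*}+b_4\mathbf 1\|^2\le Cn\,b^TJ_d(F)b .\tag{6}$$

Write $J=J_d(F)$. For $u\ne0$, choose $b=\varepsilon J^{-1}u/(n\,u^TJ^{-1}u)^{1/2}$. Then $nb^TJb=\varepsilon^2$ and $\|b\|^2\le d\,b^TJb\le\varepsilon^2$. For a small constant $\varepsilon$, both parameters lie in $B$, and by Pinsker's inequality their total variation distance is at most $1/2$. Le Cam's two-point bound [15] gives a risk of at least

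$$\tfrac12|u\cdot b|=\tfrac\varepsilon2\,(u^TJ^{-1}u/n)^{1/2}.$$

The constants depend on $F$ only through $\int|z|^{-1}dF$ and a lower bound on the entries of the $\mu_g$. Both are uniform over a Dirichlet class. ∎

*Proof of Corollary 1.* Part 1 follows from Theorem 1, the Cauchy–Schwarz inequality and Theorem 2. For part 2, the upper bound is Theorem 1. For the lower bound, take $F$ with identical groups and $b=(0,1,-1,0)^T$. If $u$ is the second or third coordinate vector, then $u^TJ^{-1}u\ge(u\cdot b)^2/(b^TJb)=d/2$. Apply Theorem 2. ∎

### A.3 Theorem 3

*Proof.* Let $f$ be a continuous function on the compact space $[d_0,\infty]\times\Theta$ that agrees at equivalent parameters. By Lemma 8, $\Phi_d(\theta)=\Phi_d(\tilde\theta)$ implies $f(d,\theta)=f(d,\tilde\theta)$. By Lemma 2 and compactness, for each $\varepsilon>0$ there is $\varepsilon'>0$, independent of $d$, such that

$$\sum_j\frac{\min\{1,|\Phi_{d,j}(\theta)-\Phi_{d,j}(\tilde\theta)|\}}{2^jC_j}\le\varepsilon'\quad\Longrightarrow\quad\|f(d,\theta)-f(d,\tilde\theta)\|\le\varepsilon .$$

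By (4), the sum at $\tilde\theta=\widehat\theta$ has expectation at most $C\sqrt{d/n}\to0$. So $f(d,\widehat\theta)-f(d,\theta)\to0$ in probability, uniformly over $\Theta$. Taking $f=\beta$ proves part 1.

For part 2, write $\Gamma=\Gamma_d(\theta)$ and $\widehat\Gamma=\Gamma_d(\widehat\theta)$. Then

$$\check\beta_3-\beta_3=\beta_3\,\frac{(\Gamma-\widehat\Gamma)\cdot\widehat\Gamma}{\|\widehat\Gamma\|^2}+\frac{(\widehat{\boldsymbol\Omega}-\beta_3\Gamma)\cdot\widehat\Gamma}{\|\widehat\Gamma\|^2}.$$

We have $\|\widehat\Gamma\|\ge c_0$ by Lemma 11, and $\widehat\Gamma-\Gamma=o_P(1)$ by the previous paragraph. By (2) and (3), $\widehat{\boldsymbol\Omega}-\beta_3\Gamma=O_P(\sqrt{d/n})$. The proof for $\beta_2$ is the same.

For part 3, use the law with identical groups and an interior point $\beta^\circ$ with $\beta^\circ_a=0$. Take $b=M\sqrt{d/n}\,(0,1,-1,0)^T$, where $M\sqrt{d/n}\ge\varepsilon_n$. For large $n$, the parameters $\beta^\circ\pm b$ lie in $B$, and their $a$th coordinates have opposite signs. By (6), their divergence is at most $CM^2$. By the Bretagnolle–Huber inequality [5], the two error probabilities of any test sum to at least $\frac12e^{-CM^2}$. ∎

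## B Supporting Lemmas

Constants may depend on the trees, on $r$, and on finitely many derivatives of $H$. On a compact class, the entries of every $\mu_g$ are bounded away from zero. We use the Chernoff, Rosenthal and Efron–Stein inequalities in their standard forms [4]. A dot denotes a directional derivative in the parameter.

### B.1 Lemmas on the Statistics

**Lemma 1.** Let $m\le2$ and $z\ne0$, and let $\chi$ have a bounded number of points. There is a bounded kernel $U_\infty^m[H]$, continuous in its arguments and in $(F,\kappa)$, such that

$$|U_d^m[H]|\le C,\qquad|U_d^m[H]-U_\infty^m[H]|\le C(d|z|)^{-1/2}.$$

For $m\le1$ it is given by (1).

*Proof.* Let $v(\chi)=(v^w,v^b)$, where $v^w$ is the sum of the vectors $(1,y)$ over the points of $\chi$ with label $g$, and $v^b$ is the sum over the other points. Let $D(\chi)$ be the smaller of the two counts.

If $D(\chi)\ge1$, then $H(\chi)=H^\circ(v(\chi))$, where $H^\circ$ is smooth and homogeneous of degree zero in each of $v^w$ and $v^b$. Its derivatives of order $m$ are therefore $O(D^{-m})$. An $m$-fold difference is an average, over a unit cube, of the derivative $\partial^mH^\circ$ in the directions $v(\eta_1),\dots,v(\eta_m)$. Thus, for every fixed $m$,

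$$|\mathcal D_{\eta_1}\cdots\mathcal D_{\eta_m}H(\chi)|\le C(1+D(\chi))^{-m}.\tag{7}$$

This bound is trivial when $D(\chi)=0$.

Suppose that both counts are sums of independent Bernoulli and Poisson variables, with total means at least $c_0d|z|$. Chernoff's bound then gives

$$\operatorname E(1+D)^{-m}\le C(d|z|)^{-m}.\tag{8}$$

This applies to $\Pi_\xi$. Since $\langle z,y\rangle\le|z|$, the first bound follows.

Put $\bar v=\operatorname Ev(\Pi_\xi)$ and $U_\infty^m=\prod_l\langle z,y_l\rangle\,\partial^mH^\circ(\bar v/d)$. This kernel is independent of $d$, bounded and continuous, and it equals (1) for $m\le1$.

For the second bound we may assume $d|z|\ge1$. If both counts of $\Pi_\xi$ are at least half their means, the mean value theorem gives

$$|\mathcal D_{\eta_1}\cdots\mathcal D_{\eta_m}H(\Pi_\xi+\chi)-\partial^mH^\circ(\bar v)|\le C(d|z|)^{-m-1}\big(1+\|v(\Pi_\xi)-\bar v\|\big).$$

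The complementary event has probability at most $2e^{-c_0d|z|}$, and $\operatorname E\|v(\Pi_\xi)-\bar v\|\le C(d|z|)^{1/2}$. Take expectations, multiply by $\prod_l d\langle z,y_l\rangle$, and use $\partial^mH^\circ(\bar v)=d^{-m}\partial^mH^\circ(\bar v/d)$. ∎

**Lemma 2.**

(a) Let $H$ be a smooth function of $(z,A^w,A^b,\beta,\kappa,\nu)$. On a compact class, $\Psi_d[H]$ and $\Omega_d[H]$ are continuous on $[d_0,\infty]\times\Theta$. In particular, so is each $\Phi_{d,j}$.

(b) Let $\mathcal U$ be the open convex set of all $(\beta,\gamma,\kappa)$ such that $\kappa>0$, $\gamma$ is a valid Dirichlet parameter, and the tail condition holds. Each $\Phi_{d,j}$ is $C^1$ on $\mathcal U$, with derivative continuous on $[d_0,\infty]\times\mathcal U$. On compact subsets of $\mathcal U$,

$$\|\nabla_\theta\Phi_{d,j}-\nabla_\theta\Phi_{\infty,j}\|\le Cd^{-1/2}.$$

*Proof.* In both parts we apply the argument first to $\nu$, whose integrand does not involve $\nu$, and then to $\Psi_d$ and $\Lambda_d$. For a Poisson process $\Pi$ with finite intensity $\lambda$ and a bounded functional $h$,

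$$\operatorname Eh(\Pi)=e^{-\lambda(\mathcal X)}\sum_{q\ge0}\frac1{q!}\int h(\eta_1+\dots+\eta_q)\,d\lambda^{\otimes q}.\tag{9}$$

(a) For bounded $d$, this series converges uniformly and its integrands are continuous. This gives continuity at finite $d$.

At $d=\infty$, the integrands are bounded and jointly continuous away from the null set $\{z=0\}$, so the limits are continuous in $\theta$. By Lemma 1, the distance to the limit is at most $C\int\min\{1,(d|z|)^{-1/2}\}\,dF$. This tends to zero uniformly on $\mathcal F$ by Dini's theorem.

(b) The map $\gamma\mapsto F$ is $C^1$ in the total variation norm weighted by $|z|^{-1/2}$. This holds because the scores are affine in $\log z^*$ and the tail condition supplies an integrable bound.

Differentiating (9) in a direction $\dot\lambda$ gives $\int\operatorname E\mathcal D_\eta h(\Pi)\,\dot\lambda(d\eta)$. Consequently, the derivative of $U_d^m[H]$ is

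$$U_d^m[\dot H]+m\frac{\dot\kappa}{\kappa}U_d^m[H]+\int U_d^{m+1}[H](\dots,\eta)\,\Big(\dot F+\frac{\dot\kappa}{\kappa}F\Big)(d\eta).$$

Thus the derivative of each functional is a finite sum of integrals of the kernels in Lemma 1, against products of $F$ and $\dot F$ with polynomial weights. These derivatives are continuous. By Lemma 1, the functionals and their derivatives converge at rate $d^{-1/2}$, locally uniformly on $\mathcal U$. The limit is therefore $C^1$, and its derivative is the limit of the derivatives. ∎

**Lemma 3.** Inequality (2) holds on every compact class, for all $n$ and all $d\in[d_0,n]$.

*Proof.* The left side of (2) is at most $1$, so we may assume that $n$ is large. Then $N\asymp n$ and $N\rho\ge c_0$. Consider

$$T=\frac1N\sum_{i\in V_\circ}x_\tau(i)\,s_r(i)\,\omega_i$$

with one of two kinds of weights.

- *Case $m=0$.* Here $\omega_i=f(Z_i)$, where $f$ is $1$ or a coordinate. Put $T^\circ[H]=\int f(z)\,U_d^0[H]\,d\mathcal M_\tau$.
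- *Case $m=1$.* Here $\omega_i=\frac nN\sum_{j\in V_*}(Y_{ij}-P_{ij})x_\upsilon(j)$. Put $T^\circ[H]=\Lambda_d[H](\tau,t_\upsilon)$.

We will show that

$$\operatorname E|T-T^\circ[G_r]|\le C\sqrt{d^m/n}.\tag{10}$$

By Rosenthal's inequality and induction on depth, each moment of $x_\tau(i)$ is bounded, and $\|\omega_i\|_{L^4}\le Cd^{m/2}$. The moments of $s_r(i)$ are bounded as well, also conditionally on time 0. We first study the variable $T_H$ obtained from $T$ by replacing $s_r(i)$ with $H(Z_i,A_i^w,A_i^b)$.

*Step 1: edges at the roots.* Let $\mathcal G$ be generated by all the types and all the edges of $Y$ with no endpoint in $V_\circ$. Given $\mathcal G$, the $i$th summand of $T_H$ depends only on row $i$ of $Y$. Each remaining edge thus enters at most two summands. So does each nonconstant term of the Hoeffding decomposition, and the conditional variance of the sum is at most twice the sum of the conditional variances. Hence

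$$\|T_H-\operatorname E[T_H\mid\mathcal G]\|_{L^2}\le C\sqrt{d^m/n}.$$

Now expand the product in $x_\tau(i)$. For a Bernoulli variable $Y$ with mean $P$, we have $\operatorname E[(Y-P)h(Y)]=P(1-P)(h(1)-h(0))$. It follows that $\operatorname E[T_H\mid\mathcal G]$ is the average, over $i\in V_\circ$, $j_c\in V_c$ and, if $m=1$, $j\in V_*$, of

$$1\{g_i=g(\tau)\}\prod_c\langle Z_i,Z_{j_c}\rangle x_{\tau^c}(j_c)\cdot\Big[x_\upsilon(j)(1-P_{ij})\,d\langle Z_i,Z_j\rangle\Big]^m\operatorname E[h(\chi_i)\mid\text{types}].\tag{11}$$

Here $h(\chi)=(\mathcal D_{\xi_j})^mH(\chi+\sum_c\xi_{j_c})$, and $\chi_i$ consists of the types of the neighbors of $i$ outside the chosen tuple.

*Step 2: Poisson replacement.* Condition on the types in the tuple, and put $z=Z_i$. By (7), changing the type of one other node $l$ changes $\operatorname E[h(\chi_i)\mid\text{types}]$ by at most

$$C\rho|z|\operatorname E\big[(1+D(\chi_i^{-l}))^{-m-1}\mid\text{types}\big],$$

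where $\chi_i^{-l}$ omits $l$. By the Efron–Stein inequality, Jensen's inequality and (8), the variance of $\operatorname E[h(\chi_i)\mid\text{types}]$ is at most $Cn^{-1}(d|z|)^{-2m}$.

Next we compare its mean with $\operatorname Eh(\Pi_{\xi_i})$. Each other node contributes zero or one point to $\chi_i$, with mean measure $\rho\langle z,y\rangle F(d\eta)$. Replace these contributions one at a time by Poisson processes with the same mean measure. If $\chi'$ has $q'$ points, telescoping and (7) give

$$\Big|h(\chi+\chi')-h(\chi)-\sum_{\eta\in\chi'}\mathcal D_\eta h(\chi)\Big|\le C\binom{q'}2(1+D(\chi))^{-m-2}.$$

The linear terms have equal means before and after a replacement. By (8), one replacement therefore costs at most $C(\rho|z|)^2(d|z|)^{-m-2}=Cn^{-2}(d|z|)^{-m}$.

To reach $\Pi_{\xi_i}$, we also add one such Poisson process for each node of the tuple. Each addition costs at most $C\rho|z|(d|z|)^{-m-1}=Cn^{-1}(d|z|)^{-m}$. Altogether,

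$$(d|z|)^m\,\big\|\operatorname E[h(\chi_i)\mid\text{types}]-\operatorname Eh(\Pi_{\xi_i})\big\|_{L^2}\le Cn^{-1/2}.$$

By the Cauchy–Schwarz inequality, making this replacement in (11) costs $Cn^{-1/2}$ in $L^1$. It produces the bounded kernel $U_d^m[H]$. When $m=1$, dropping the factor $1-P_{ij}$ then costs $C\rho\le C\sqrt{d/n}$.

*Step 3: averaging.* Expand the remaining tree counts. The result is an average, over all placements of a fixed forest in its blocks, of a bounded function of the types times $\prod_e(Y_e/\rho)$. Its mean is exactly $T^\circ[H]$.

Two placements with no common node are independent. If they share $v\ge1$ nodes, they share at most $v-1$ edges, so their covariance is $O(\rho^{-(v-1)})$. The fraction of such pairs is $O(N^{-v})$. Since $N\rho\ge c_0$, the variance is $O(1/n)$. We conclude that

$$\operatorname E|T_H-T^\circ[H]|\le C\sqrt{d^m/n}.$$

For one-vertex trees and $\omega_i=1$, the weights in (11) are bounded, so the same bound holds in $L^2$.

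*Step 4: the second graph.* Let $\mathcal H$ be generated by the types and $Y$. Let $\bar Z_l'$ be the average of the $Z_j'$ over $V_l'$, and put $\widehat\nu_l=\operatorname E[\bar Z_l'\mid\mathcal H]$. The last statement of Step 3, applied to the entries of $\alpha_{1:p}/|\alpha|$, gives $\|\widehat\nu_l-\nu\|_{L^2}\le Cn^{-1/2}$. The new positions are independent given $\mathcal H$, so

$$\big|\operatorname E[s_r(i)\mid\mathcal H]-G_r(Z_i,A_i^w,A_i^b)\big|\le C\sum_l\|\widehat\nu_l-\nu\|.$$

Given $\mathcal H$ and the new positions outside $V_\circ$, the $s_r(i)$ are independent. Their means are Lipschitz functions of the $\bar Z_l'$, which have variance $O(1/n)$ given $\mathcal H$. Thus, given $\mathcal H$, the $s_r(i)$ have bounded variances and covariances $O(1/n)$. It follows that

$$\operatorname E\operatorname{Var}(T\mid\mathcal H)\le CN^{-2}\sum_i\operatorname E[x_\tau(i)^2\omega_i^2]\le Cd^m/n .$$

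These two estimates and the Cauchy–Schwarz inequality give $\operatorname E|T-T_{G_r}|\le C\sqrt{d^m/n}$. This proves (10), and hence (2) for node statistics.

*Step 5: determinants.* Splitting $Y_{ij}=P_{ij}+(Y_{ij}-P_{ij})$ gives

$$S_{ab}=\langle\widehat m_a,\widehat m_b'\rangle+R_{ab}/d,\qquad\widehat m_a=\frac1N\sum_{i\in V_\circ}\psi_a(i)Z_i,\quad\widehat m_b'=\frac1N\sum_{j\in V_*}x_{\upsilon_b}(j)Z_j .$$

The entries of $\widehat m_a$ and $\widehat m_b'$ are variables $T$ with $m=0$, and each $R_{ab}$ is one with $m=1$.

The matrix $(\langle\widehat m_a,\widehat m_b'\rangle)$ has rank at most $p$, so its determinant is zero. Therefore $d\det S$ is a polynomial in $(\widehat m,\widehat m',R)$ whose coefficients are bounded uniformly in $d\ge d_0$.

Evaluate this polynomial at the population values in (10), which are bounded. For $a\ge1$, the value for $R_{ab}$ is $\Lambda_d[1]=0$, and the value for $\widehat m_a$ is $m_{\tau_a}$. The value for $\widehat m_b'$ is $m_{\upsilon_b}$. By linearity in row $0$, the polynomial equals $\Omega_d[G_r]$.

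The polynomial is Lipschitz on bounded sets. So $\min\{1,|\widehat\Omega-\Omega_d[G_r]|\}$ is at most a constant times the sum of the errors in its arguments. Now apply (10). ∎

### B.2 Lemmas on Identification

**Lemma 4.** Let $F$ be admissible.

(a) If $\tilde F$ is admissible and $(F,\kappa)$ and $(\tilde F,\tilde\kappa)$ have the same moments $\int t_\tau\,dF$, then $\tilde\kappa=\kappa$ and $\tilde F$ is a coordinate permutation of $F$.

(b) In the Dirichlet family, if all these moments have derivative zero in the direction $(\dot\gamma,\dot\kappa)$, then $\dot\gamma=0$ and $\dot\kappa=0$.

*Proof.* Put $u_\tau=\sqrt\kappa\,m_\tau$. The product $u_\tau\cdot u_\upsilon$ is the moment of the tree obtained by attaching $\upsilon$ to the root of $\tau$.

(a) The Gram matrices agree, so $\tilde u_\tau=Wu_\tau$ for a single orthogonal matrix $W$. Hence $\tilde t_\tau(g,z)=t_\tau(g,Lz)$, where $L=\sqrt{\tilde\kappa/\kappa}\,W^T$. The $t_\tau$ span the polynomials, so $L$ carries $\tilde F$ to $F$. By (F1), $L\Delta=\Delta$. The map $L$ fixes $0$ and therefore permutes the other vertices of $\Delta$. It is a permutation matrix, and $\tilde\kappa=\kappa$.

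(b) Choose a basis among the $u_\tau$, and define $\dot W$ by $\dot u_\tau=\dot Wu_\tau$ on that basis. The Gram matrix has derivative zero, so $\dot W$ is antisymmetric and the same relation holds for every $\tau$. Thus $\dot t_\tau=(Lz)\cdot\nabla t_\tau$, where now $L=\dot W^T+\frac{\dot\kappa}{2\kappa}I_p$. It follows that

$$\int t\,d\dot F=-\int(Lz)\cdot\nabla t\,dF\tag{12}$$

for all polynomials $t$, and by approximation for all $C^1$ functions.

Let $f_k$ be the density of $F$ on label $k$. In the interior of $\Delta$, (12) gives $\dot f_k=\operatorname{div}(f_kLz)$, so $\dot f_k/f_k$ is a rational function of $z$. On the other hand, $\dot f_k/f_k$ equals a constant plus $\dot\lambda_k\cdot\log z^*$. A rational function cannot diverge logarithmically along a line, so approaching each facet gives $\dot\lambda_k=0$. Taking $t$ in (12) to be the indicator of a label gives $\dot\pi=0$. Taking $t=\|z\|^2$ then gives $\dot\kappa=0$. ∎

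Call a polynomial $\varphi$ on $\mathcal X$ *$k$-centered* if it vanishes off label $k$ and $\int y\,\varphi\,dF=0$.

**Lemma 5.** Let $F$ be admissible.

(a) If $u\in C(\Delta)$ satisfies $u(y)=O(|y|^2)$ and $\int u\varphi\,dF=0$ for every $k$-centered $\varphi$, then $u=0$.

(b) Fix $\tau_0$. If $\Omega_d[H]=0$ whenever all the $\upsilon_b$ have root label $k$, then $\Lambda_d[H](\tau_0,\varphi)=0$ for every $k$-centered $\varphi$.

(c) Let $d<\infty$ and fix a label $g$. Let $h(z,\chi)$ be bounded, and continuous when the number and labels of the points are fixed. Suppose that

$$\int\operatorname Eh(z,\Pi_\xi+\chi)\,d\mathcal M_\tau=0\qquad\text{whenever }g(\tau)=g.$$

Let $\chi_0$ consist of interior points. Suppose that, for some label $k$ and interior point $a$, the function $h(\cdot,\chi_0)$ is unchanged by adding any number of pairs $(k,a+v),(k,a-v)$ with small vectors $v$. Then $h(\cdot,\chi_0)=0$.

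*Proof.* (a) Work in $L^2$ of $F$ restricted to label $k$. Subtracting from any polynomial its projection on $\operatorname{span}(y_1,\dots,y_p)$ gives a $k$-centered polynomial. So $u$ minus its own projection is orthogonal to all polynomials, and hence is zero. Thus $u$ is linear. Since $u=O(|y|^2)$, it vanishes.

(b) By multilinearity in the columns, we may replace $t_{\upsilon_0}$ by $\varphi$, and $t_{\upsilon_b}$, for $b\ge1$, by $y_b$ times the indicator of label $k$. Choose $m_{\tau_1},\dots,m_{\tau_p}$ to be a basis. Column $0$ then vanishes below its top entry $\Lambda_d[H](\tau_0,\varphi)$. The complementary minor is nonzero because $M_k$ is positive definite.

(c) The hypothesis is multilinear in the $t_{\tau^c}$, so these may be replaced by arbitrary polynomials $\varphi_c$. The Mecke formula [10] states that, for a Poisson process with intensity $\lambda$,

$$\operatorname E\sum\nolimits^{\ne}f(\eta_1,\dots,\eta_q,\Pi)=\int\operatorname Ef(\eta_1,\dots,\eta_q,\Pi+\eta_1+\dots+\eta_q)\,d\lambda^{\otimes q},$$

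where the sum is over ordered tuples of distinct points of $\Pi$. Draw $\xi$ from $F$ conditioned on label $g$. The hypothesis becomes

$$\operatorname E\Big[h(z,\Pi_\xi)\sum\nolimits^{\ne}\prod_{c\le q}\varphi_c(\eta_c)\Big]=0\qquad\text{for every }q\ge0.$$

Take every $\varphi_c=\varphi-1$, divide by $q!$, and sum over $q$. The sum converges absolutely because Poisson counts have exponential moments. We obtain $\operatorname E[h(z,\Pi_\xi)\prod_{\eta\in\Pi_\xi}\varphi(\eta)]=0$ for every polynomial $\varphi$.

Now put $\varphi=\sum_{c\le q}s_c\varphi_c$ and extract the coefficient of $s_1\cdots s_q$ using (9). Polynomials are dense and $F$ has full support. So, with $\mu=\sum_k\mu_k$,

$$\int_{\{g\}\times\Delta}e^{-d\langle z,\mu\rangle}\prod_{\eta\in\chi}(z\cdot y)\;h(z,\chi)\,F(d\xi)=0\qquad\text{for every configuration }\chi.\tag{13}$$

Adding a pair to $\chi_0$ multiplies the integrand by $(z\cdot a)^2-(z\cdot v)^2$. As $v$ ranges over a neighborhood of $0$, these factors span all quadratic forms. By adding several pairs, we see that (13) at $\chi_0$ remains true when the integrand is multiplied by any even polynomial.

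Even polynomials form an algebra that contains the constants and separates the points of $\Delta$. They are therefore dense in $C(\Delta)$. The remaining weight is positive for $z\ne0$, so $h(\cdot,\chi_0)=0$. ∎

**Lemma 6.** Let $F$ be admissible and $d\in[d_0,\infty]$. If all the $\Psi_d[H]$ and $\Omega_d[H]$ vanish, then $H$, $\nabla_wH$ and $\nabla_bH$ vanish at $(z,\bar A^w(\xi),\bar A^b(\xi))$ for every $\xi$ with $z\ne0$.

*Proof.* If $d<\infty$, apply Lemma 5(c) to $\chi_0=(g,a)+(k,a')$, where $k\ne g$ and $a,a'$ are interior points. Adding pairs with label $g$ around $a$ leaves both attractors unchanged. So $H(z,a,a')=0$, and $H$ vanishes identically.

Let $d=\infty$. Then $\Psi_\infty[H](\tau)=\int t_\tau\,H(z,\bar A^w,\bar A^b)\,dF$, and the density of polynomials gives the claim for $H$. In the same way, Lemma 5(b) gives $\int U_\infty^1[H]\,\varphi\,dF=0$ for every root with $z\ne0$ and every $k$-centered $\varphi$.

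In (1), the term containing $\bar A$ is linear in $y$, so it integrates to zero. Lemma 5(a) now gives $(z\cdot y)(\nabla H\cdot y)=0$ for all $y\in\Delta$. Here $\nabla=\nabla_w$ if $k=g$, and $\nabla=\nabla_b$ otherwise. Hence both gradients vanish. ∎

The next lemma removes the need to align the second graph. The law of a node's expected degree determines a sum of its concentration parameters, whatever the value of $\nu$.

**Lemma 7.** Let $(Z')^*\sim\operatorname{Dir}(\alpha)$ and $v\in(0,\infty)^p$. Put $\mathcal L(s)=\operatorname Ee^{-s\,v\cdot Z'}$ and $\sigma=\alpha_1+\dots+\alpha_p$. As $s\to\infty$, the function $\log\mathcal L(s)+\sigma\log s$ and its first two derivatives in $(\alpha,v)$ remain bounded.

*Proof.* Let $c(\alpha)$ be the Dirichlet normalizing constant. Substituting $w=sz$ gives

$$s^\sigma\mathcal L(s)=c(\alpha)\int_{w>0,\ |w|<s}e^{-v\cdot w}\prod_{l\le p}w_l^{\alpha_l-1}\,(1-|w|/s)^{\alpha_{p+1}-1}\,dw .$$

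The part with $|w|>s/2$ is exponentially small, as are its derivatives. On the rest, dominated convergence applies to the integral and to its derivatives. The limit is $c(\alpha)\int_{w>0}e^{-v\cdot w}\prod_l w_l^{\alpha_l-1}dw>0$. ∎

We apply this with $v=\kappa\nu$. Then $\mathcal L(s)=\sum_r(-s)^rG_r/r!$. This series can be differentiated twice term by term, since the derivatives of $G_r$ grow at most geometrically in $r$.

**Lemma 8.** Let $d\in[d_0,\infty]$.

(a) On a compact class, $\Phi_d(\theta)=\Phi_d(\tilde\theta)$ implies that $\theta$ and $\tilde\theta$ are equivalent.

(b) At a point of a Dirichlet class, $\dot\Phi_{d,j}=0$ for all $j$ implies $\dot\theta=0$.

*Proof.* (a) The node statistics with $r=0$ have population values $\int t_\tau\,dF$. By Lemma 4(a), we may therefore assume $\tilde F=F$ and $\tilde\kappa=\kappa$.

Apply Lemma 6 to $\tilde G_r-G_r$ for each $r$. At every point $(z,\bar A^w,\bar A^b)$ with $z\ne0$, the two Laplace transforms agree, and so do their gradients in $A^w$ and $A^b$. Take logarithms, divide by $\log s$, and use Lemma 7. The same agreement then holds for

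$$\sigma(z,A^w,A^b)=e^{\beta_4}\sum_{l\le p}\exp\{\beta_1z_l+\beta_2A_l^w+\beta_3A_l^b\}.$$

Since

$$\mathbf 1\cdot\nabla_w\log\sigma=\beta_2,\qquad\mathbf 1\cdot\nabla_b\log\sigma=\beta_3,\tag{14}$$

the coefficients $\beta_2$ and $\beta_3$ agree. Let $z\to0$ along a ray, on which $\bar A^w$ and $\bar A^b$ are constant. This shows that $\beta_4$ agrees. Finally, $\sigma$ is strictly increasing in $\beta_1$, so $\beta_1$ agrees.

(b) Lemma 4(b) gives $\dot\gamma=0$ and $\dot\kappa=0$. Lemma 6 therefore applies to each $\dot G_r$. At the same points as before, $\dot{\mathcal L}$ and its gradients in the attractors vanish. So do $\dot{\mathcal L}/\mathcal L$ and its gradients. By Lemma 7, $\dot\sigma$ and its gradients vanish.

Now (14) gives $\dot\beta_2=\dot\beta_3=0$. Hence $0=\dot\sigma=\dot\beta_4\sigma+\dot\beta_1\sum_{l\le p}\alpha_lz_l$. Letting $z\to0$ along a ray gives $\dot\beta_4=0$, and then $\dot\beta_1=0$. ∎

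### B.3 Lemmas for Theorem 1

**Lemma 9.** Let a finite group act by isometries on an open subset of a Euclidean space, and let $\Theta$ be a compact subset of that open set. Let $d$ range over a compact subset of $[d_0,\infty]$. For $j\ge1$, let $f_j(d,\cdot)$ be invariant and $C^1$, with $f_j$ and $\nabla_\theta f_j$ jointly continuous.

Suppose that, for every $d$, the sequence $(f_j)$ separates inequivalent points of $\Theta$, and that at each point of $\Theta$ no nonzero vector is orthogonal to all the $\nabla_\theta f_j$. Then there are $L$ and $C$ such that

$$\operatorname{dist}(\theta,\tilde\theta)\le C\max_{j\le L}|f_j(d,\theta)-f_j(d,\tilde\theta)|\qquad\text{for all }d\text{ and all }\theta,\tilde\theta\in\Theta .$$

*Proof.* Otherwise, for each $L$ there are $d_L,\theta_L,\tilde\theta_L$ that violate the inequality with $C=L$. Pass to a convergent subsequence. The two limiting parameters have the same values of every $f_j$, so they are equivalent.

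Replace $\tilde\theta_L$ by the equivalent point nearest to $\theta_L$. Then $0<\|\tilde\theta_L-\theta_L\|\to0$. Along a further subsequence, the normalized differences converge to a unit vector. By the mean value theorem, this vector is orthogonal to every $\nabla_\theta f_j$ at the limit. This is a contradiction. ∎

**Lemma 10.** Let $\Theta$ be a Dirichlet class with $\beta_1\ne0$ throughout $B$. There is a finite set $\mathcal J$ of indices of node statistics such that, for all $\theta,\tilde\theta\in\Theta$,

$$\sup_{\xi:\,z\ne0}\|X_F(\xi)(\tilde\beta-\beta)\|\le C\max_{j\in\mathcal J}|\Phi_{\infty,j}(\theta)-\Phi_{\infty,j}(\tilde\theta)| .$$

*Proof.* The map $\beta\mapsto X_F\beta$ may be singular, so we use a parametrization that does not degenerate. Put

$$\log\alpha(\xi)=\beta_1z^*+\frac{Q_g(z)}{(z\cdot\mu_g)(z\cdot\mu_{-g})},\tag{15}$$

where each $Q_g$ is a free vector of $p+1$ quadratic forms. Every function $X_F\beta$ has this form. So $\Theta$ maps continuously onto a compact set of parameters $\vartheta=(\beta_1,Q,\gamma,\kappa)$, on which permutations act by permuting coefficients.

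At $d=\infty$, the node statistics have population values $\int t_\tau\operatorname E_{\alpha(\xi)}\langle\nu,Z'\rangle^r\,dF$, with $\nu=\int\alpha_{1:p}/|\alpha|\,dF$. These are invariant $C^1$ functions of $\vartheta$. We check the other two hypotheses of Lemma 9.

*Separation.* Suppose that $\vartheta$ and $\tilde\vartheta$ give the same values. By Lemma 4(a), we may assume that $F$ and $\kappa$ agree. By the density of polynomials, all moments of $\langle\nu,Z'\rangle$ agree at every $\xi$ with $z\ne0$. By Lemma 7, $\sigma=\tilde\sigma$.

Fix a label and an interior point $w$ with distinct coordinates. The ratio in (15) is constant on the ray $z=tw$. So, for $l\le p$ and positive constants $b_1,\dots,b_{p+1}$,

$$\alpha_l=b_le^{t\beta_1w_l},\qquad\alpha_{p+1}=b_{p+1}e^{-t\beta_1|w|}.$$

Exponentials with distinct frequencies are linearly independent. Hence $\sigma=\tilde\sigma$ gives $\tilde\beta_1=\beta_1$, and $\tilde\alpha_l=\alpha_l$ for $l\le p$. Equality of the first moments now reads

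$$\big((\nu-\tilde\nu)\cdot\alpha_{1:p}\big)\,\sigma=(\tilde\nu\cdot\alpha_{1:p})\,\alpha_{p+1}-(\nu\cdot\alpha_{1:p})\,\tilde\alpha_{p+1}.$$

In the variable $t\beta_1$, the left side has frequencies $w_l+w_{l'}>0$, and the right side has frequencies $w_l-|w|\le0$. Both sides therefore vanish, which gives $\tilde\alpha_{p+1}=\alpha_{p+1}$. Such rays are dense, so $\tilde Q=Q$.

*Derivatives.* Suppose that all derivatives vanish in a direction $\dot\vartheta$. Lemma 4(b) gives $\dot\gamma=0$ and $\dot\kappa=0$. The moments of $\langle\nu,Z'\rangle$ then have derivative zero at every $\xi$ with $z\ne0$. By Lemma 7, on the same rays,

$$0=\dot\sigma=\sum_{l\le p}(\dot b_l+t\dot\beta_1w_lb_l)\,e^{t\beta_1w_l}.$$

So $\dot\beta_1=0$, and $\dot b_l=0$ for $l\le p$. The first moment gives

$$(\dot\nu\cdot\alpha_{1:p})(\sigma+\alpha_{p+1})=(\nu\cdot\alpha_{1:p})\,\dot\alpha_{p+1}.$$

Separating the positive frequencies yields $\dot\nu\cdot\alpha_{1:p}=0$, and then $\dot\alpha_{p+1}=0$. Hence $\dot Q=0$.

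Lemma 9 now bounds $\operatorname{dist}(\vartheta,\tilde\vartheta)$ by the right side of the claimed inequality. Permute $\tilde\theta$ so that this distance is attained. Both (15) and $X_F$ are Lipschitz in their parameters, uniformly in $\xi$. Therefore

$$\|X_F(\tilde\beta-\beta)\|\le\|X_{\tilde F}\tilde\beta-X_F\beta\|+\|(X_F-X_{\tilde F})\tilde\beta\|\le C\operatorname{dist}(\vartheta,\tilde\vartheta).\qquad∎$$

### B.4 Lemma for Theorem 3

**Lemma 11.** On a compact class, there is a finite list of between-group determinants such that $\|\Gamma_d(\theta)\|\ge c_0$ on $[d_0,\infty]\times\Theta$. The same holds with the two attractors exchanged.

*Proof.* By Lemma 2(a) and compactness, it suffices to find one nonzero $\Omega_d[\widetilde H]$ at each $(d,\theta)$. Direct differentiation shows that $\mathbf 1\cdot\nabla\mathsf G>0$ everywhere, so $\nabla\mathsf G$ never vanishes.

Suppose that all between-group determinants $\Omega_d[\widetilde H]$ vanish, and fix labels $k\ne g$. By Lemma 5(b), $\Lambda_d[\widetilde H](\tau,\varphi)=0$ for every tree with root label $g$ and every $k$-centered $\varphi$.

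If $d=\infty$, the proof of Lemma 6 gives $\nabla_b\widetilde H=0$ at $(z,\bar A^w,\bar A^b)$. But $\nabla_b\widetilde H=\nabla\mathsf G(\beta_1z+\beta_2A^w+\beta_3A^b)$, a contradiction.

If $d<\infty$, apply Lemma 5(c) to

$$h(z,\chi)=\int(z\cdot y)\,\mathcal D_\eta\widetilde H(\chi)\,\varphi(\eta)\,F(d\eta),\qquad\chi_0=(g,a),$$

where $a$ is an interior point. On $\chi_0$, with any number of pairs of label $g$ added around $a$, we have $\mathcal D_{(k,y)}\widetilde H=\widetilde H(z,a,y)$. Thus $(z\cdot y)\widetilde H(z,a,y)$ is orthogonal to every $k$-centered polynomial. It is also $O(|y|^2)$, so it vanishes by Lemma 5(a). Its leading term as $y\to0$ is $(z\cdot y)\,y\cdot\nabla\mathsf G(\beta_1z+\beta_2a)$. For $z\ne0$ this forces $\nabla\mathsf G=0$, again a contradiction.

For $\beta_2$, use $g$-centered polynomials, and give $\chi_0$ and the added pairs a label different from $g$. ∎
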